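# Equivariant GELU and SiLU Networks of Any Depth Become Layer-wise Equivariant after Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can compute an equivariant function although none of its layers is equivariant. For invariant ReLU networks with one hidden layer, twice as many neurons suffice to make every layer equivariant. For deep networks, the general bound is the order of the group. We prove that the factor two holds at every depth and for every compact group when the activation is GELU, SiLU, or any member of a large logistic family. The factor is optimal. For Mish, and for almost every activation, no enlargement is needed. The proof determines all identities between deep networks with these activations, without any genericity assumption on the weights. As a consequence, lower bounds for equivariant architectures transfer to unconstrained networks. For example, a GELU network of any depth needs exponentially many neurons to compute a nonzero antisymmetric function. Smoothness alone does not explain these results: for softplus, layer-wise equivariance can have exponential cost.

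## 1 Introduction

Symmetry is usually built into a network one layer at a time. This guarantees an equivariant output, but it could exclude small networks whose symmetry appears only at the output. For a finite group $G$, averaging over the group gives

$$\operatorname{size}_{\rm GEN}(F)\le \operatorname{size}_{\rm LEN}(F)\le |G|\cdot\operatorname{size}_{\rm GEN}(F).$$

Here the sizes are the least numbers of neurons that represent $F$ in a general equivariant network (GEN) and in a layer-wise equivariant network (LEN). Chen et al. (2026) replace $|G|$ by $2$ for invariant two-layer ReLU networks. Shahverdi et al. (2026) conjecture that, for a broad class of activations, deep equivariant networks can always be made layer-wise equivariant. They point to the identity $\sigma(t)-\sigma(-t)=t$, satisfied by ReLU and GELU, as an obstruction.

We settle the question for the most common smooth activations. The table gives the worst-case size of a LEN that replaces a GEN with $m$ neurons and arbitrary depth.

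| Activation | Worst-case LEN size |
|---|---|
| Mish, and almost every activation | $m$ |
| GELU, SiLU | $2m$ |
| GELU, SiLU, with skip connections forbidden and scalar invariant output | $\Theta(m^2)$ |
| Softplus | $2^{\Omega(\sqrt m)}$ |

**Levels and channels.** Equivariant weights are exceptional, so identifiability of generic weights says nothing about them. We prove identifiability at all weights. For GELU and SiLU, every identity between deep networks follows from $\sigma(t)-\sigma(-t)=t$. Each function therefore has a unique set of necessary neurons, up to sign (Theorems 4.2 and 4.4).

**Drawback of layer-wise equivariance.** Uniqueness gives the lower bounds for GELU and SiLU in the table. Softplus satisfies the same one-layer identity, but it also has an associative law spanning two layers, which yields an exponential gap (Theorem 5.4).

**Compensation at every depth.** Our main result, Theorem 6.2, gives the upper bounds. The group permutes a canonical finite set of one-dimensional features, and a compact group acts affinely on a line through a group of order at most two. It follows that known limitations of equivariant architectures, including the Weisfeiler–Leman barrier, apply to every exactly invariant network with these activations (Corollary 6.3).

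## 2 Related Works

**End-to-end and layer-wise equivariance.** Agrawal & Ostrowski (2022) classify shallow invariant ReLU networks, and the doubling theorem of Chen et al. (2026) can also be derived from their classification. Bökman & Kahl (2023) show that the layers of an equivariant ReLU network need not be equivariant. The work closest to ours is Shahverdi et al. (2026), who prove that weakly identifiable equivariant networks are layer-wise equivariant. The passage from uniqueness of parameters to a group action on neurons is theirs. We prove the uniqueness that they assume, and we handle activations with one-layer identities, for which an enlargement is unavoidable.

**Identifiability.** Sussmann (1992) treats shallow tanh networks, and Fefferman (1994) treats deep ones under genericity conditions. Vlačić & Bölcskei (2021; 2022) remove those conditions for tanh-type activations and for a dense family of specially constructed ones. They also formulate the question of whether all deep identities come from one-layer identities. Their activations do not include GELU, SiLU or Mish. Their method follows complex poles through the network, and GELU has no poles. We use differential algebra instead, adapting the arguments of Liouville's theory of integration in finite terms (Rosenlicht, 1972).

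Zhang (2024) studies independence of deep neurons for generic analytic activations. Our treatment of generic activations uses a transcendence property of the kind studied by Wilkie (2005) and Le Gal (2010).

**Lower bounds under symmetry.** Maron et al. (2019) show that the alternating group requires tensors of high order. Anderson & Dawar (2017) and Dawar & Wilsenach (2020) bound symmetric circuits through the stabilizers of their gates. These results assume a symmetric architecture. Lemma 5.3 adapts their arguments, and Theorem 6.2 removes the assumption.

## 3 Problem Settings

**General networks (GNs).** Fix a continuous activation $\sigma$. A network with $L$ hidden layers computes $F:\mathbb R^n\to\mathbb R^d$ by

$$h_0=x,\qquad h_\ell=\sigma\Big(b_\ell+\sum_{k<\ell}W_{\ell k}h_k\Big),\qquad F=b_{L+1}+\sum_{k\le L}W_{L+1,k}h_k .$$

Skip connections are allowed, so residual networks are included. The network is *plain* if $W_{\ell k}=0$ for $k<\ell-1$. Its *size* $m$ is the number of hidden neurons. We regard a neuron as a function $\sigma(u)$ of $x$, and call the function $u$ its *pre-activation*.

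**General equivariant networks (GENs).** Let $G$ be a compact group, for example a finite one, with continuous representations $\rho$ on $\mathbb R^n$ and $\phi$ on $\mathbb R^d$. A GEN is a GN satisfying $F\circ\rho_g=\phi_g\circ F$ for all $g\in G$.

**Layer-wise equivariant networks (LENs).** A LEN carries a permutation representation $\psi^\ell$ on each hidden layer. With $\psi^0=\rho$ and $\psi^{L+1}=\phi$, we require

$$W_{\ell k}\psi^k_g=\psi^\ell_gW_{\ell k},\qquad \psi^\ell_gb_\ell=b_\ell .$$

The pre-activations of each layer of a LEN form a *$G$-invariant* set, meaning a set closed under $u\mapsto u\circ\rho_g$.

**Activations.** Let $\Phi$ be the standard normal distribution function and let $s(t)=1/(1+e^{-t})$. GELU is $t\Phi(t)$, SiLU is $ts(t)$, softplus is $\log(1+e^t)$, and Mish is $t\tanh\log(1+e^t)$. The usual approximation tanh-GELU is $ts(at+bt^3)$ for certain $a,b>0$.

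## 4 Levels and Channels

### 4.1 Deep Identities Reduce to One Layer

Let $\mathcal N_{-1}$ be the space of constant functions on $\mathbb R^n$, let $\mathcal N_0$ be the space of affine functions, and put

$$\mathcal N_{\ell+1}=\mathcal N_\ell+\operatorname{span}\{\sigma(u):u\in\mathcal N_\ell\}\qquad(\ell\ge0).$$

The *level* of a network function is the least $\ell$ such that it lies in $\mathcal N_\ell$. A pre-activation in layer $\ell$ has level at most $\ell-1$.

The *channel* of a nonconstant network function $u$ is $C=\{au+b:a\ne0,\ b\in\mathbb R\}$. All its members have the same level. Set

$$L_C=\operatorname{span}\{1,u\},\qquad U_C=L_C+\operatorname{span}\{\sigma(v):v\in C\}.$$

**Definition 4.1.** The activation is *rigid* if the following holds for all $n$ and all $\ell\ge0$. Whenever $C_1,\dots,C_k$ are distinct channels of level $\ell$ and $f_i\in U_{C_i}$,

$$f_1+\dots+f_k\in\mathcal N_\ell\quad\Longrightarrow\quad f_i\in L_{C_i}\text{ for every }i.$$

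We distinguish two kinds of rigid activations.

- It is *asymmetric* if, in every channel $C$, the neurons $\sigma(v)$ with $v\in C$ are linearly independent modulo $L_C$.
- It is *reflective* if $\sigma(t)-\sigma(-t)=t$ and the same independence holds after choosing one $v$ from each pair $\pm v$.

**Theorem 4.2.**

**(a)** Let $P(t)=at+bt^3$ with $a>0$ and $b\ge0$. Let $r_0,r_1$ be real rational functions bounded on $(0,\infty)$. Then
$$\sigma(t)=t\,r_1(e^{P(t)})+r_0(e^{P(t)})$$
is rigid. This family contains sigmoid, tanh, SiLU, tanh-GELU and Mish. SiLU and tanh-GELU are reflective, and Mish is asymmetric.

**(b)** GELU is rigid and reflective.

**(c)** Let $\sigma_0$ be locally Lipschitz, let $\varepsilon>0$, and let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-\varepsilon,\varepsilon]$. Almost surely, $\sigma_0(t)+\sum_k\xi_kt^k/k!$ is rigid and asymmetric. The rigid asymmetric activations also form a residual subset of $C(\mathbb R)$ under locally uniform convergence.

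The proof is in Appendices A–D.

### 4.2 A Function Determines Its Neurons

In this subsection $\sigma$ is asymmetric or reflective. Call $u$ and $v$ *duplicates* if $u=v$ or, in the reflective case, $u=-v$.

**Lemma 4.3.** Let $u_1,\dots,u_k$, with $k\ge1$, be nonconstant network functions, no two of which are duplicates. If $f_0$ is affine and all $c_j\neq0$, then $f_0+\sum_jc_j\sigma(u_j)$ has level $1+\max_j\operatorname{level}(u_j)$. In particular, the $\sigma(u_j)$ are linearly independent modulo affine functions.

*Proof.* Let $\ell$ be the maximum level. If the function were in $\mathcal N_\ell$, so would be the sum of the terms with $\operatorname{level}(u_j)=\ell$. By rigidity, the terms in any one channel $C$ of level $\ell$ would sum to an element of $L_C$. This contradicts independence within $C$. ∎

A network is *reduced* if no pre-activation is constant, no two are duplicates, and every neuron has a nonzero outgoing weight. Every network can be reduced as follows. Absorb constant neurons into biases. Among duplicates, keep one in the earliest layer, using $\sigma(-u)=\sigma(u)-u$ when needed. Then repeatedly delete unused neurons. These steps change neither the output nor the surviving pre-activations.

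**Theorem 4.4.** Two reduced networks computing the same function have the same pre-activations up to duplicates, whatever their depths and widths. Hence every network computing that function contains a duplicate of each of these pre-activations.

*Proof.* In the reflective case, first change signs in the second network so that duplicates across the two networks are equal. This is possible because $\sigma(-u)=\sigma(u)-u$.

Suppose that a neuron of the first network is absent from the second, and choose such a neuron in the last possible layer. It occurs with nonzero weight in an output coordinate or in a later pre-activation. That function also occurs in the second network. It therefore has one expansion that uses the chosen neuron and one that does not, contradicting Lemma 4.3. The same argument applies with the two original networks exchanged. ∎

Once the signs are fixed, Lemma 4.3 also determines all the weights.

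## 5 Drawback of Layer-wise Equivariance

The first two examples apply to every reflective activation. The first follows the three-neuron ReLU example of Chen et al. (2026).

**Example 5.1 (doubling is necessary).** Let $G=\{\pm I\}$ act on $\mathbb R^2$. For $m\ge3$, choose pairwise nonparallel vectors $\alpha_1,\dots,\alpha_m$ with sum zero, and put $F(x)=\sum_i\sigma(\langle\alpha_i,x\rangle)$. Then $F(x)-F(-x)=\sum_i\langle\alpha_i,x\rangle=0$, so $F$ is invariant.

By Theorem 4.4, every network for $F$ contains one of $\pm\langle\alpha_i,x\rangle$ as a pre-activation, for each $i$. A LEN must contain both, so it has at least $2m$ neurons.

**Example 5.2 (a quadratic cost without skip connections).** Let $p$ be an odd prime. Let the cyclic group of order $p$ rotate $(x_1,x_2)$ and fix $x_3$. Define

$$v_0=x_3,\qquad v_\ell=\sigma(v_{\ell-1}),\qquad F(x)=\sum_{g}\sigma\big((\rho_gx)_1+v_{p-1}\big).$$

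A plain GEN computes $F$ with $m=6p-5$ neurons. For $\ell<p$, layer $\ell$ holds $v_\ell$, $\sigma(\pm x_1)$ and $\sigma(\pm x_2)$. Layer $p$ holds the summands.

The displayed formulas themselves describe a reduced network. Hence every plain LEN for $F$ has a pre-activation $\pm(x_1+v_{p-1})$. Its level is $p-1$ by Lemma 4.3, so it lies in layer $p$ or later. It is not invariant, so $G$ acts nontrivially on that layer and on all earlier ones. Each of these layers has at least $p$ neurons, and the total is at least $p^2>m^2/36$.

For softplus we use a lemma that holds for every activation.

**Lemma 5.3.** Let $n\ge10$ and $2\le k\le n/4$. Let the alternating group $\mathrm{Alt}_n$ act on $\mathbb R^n$ or $\mathbb R^{n\times n}$ by permuting indices. Suppose an $\mathrm{Alt}_n$-LEN with invariant output has fewer than $\binom nk$ neurons. Then its function is computed by an $S_n$-LEN with invariant output whose hidden layers consist of copies of the set of injective $(k-1)$-tuples. In particular, the function is $S_n$-invariant.

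*Proof.* In this range, a subgroup of $\mathrm{Alt}_n$ of index less than $\binom nk$ contains the pointwise stabilizer of some $k-1$ points (Dixon & Mortimer, 1996, Theorem 5.2A). Each orbit of neurons is therefore an equivariant image of the set of injective $(k-1)$-tuples. Replace each neuron by one copy for every tuple mapping to it, and divide its outgoing weights by the number of copies. The function and the equivariance are preserved.

Each weight now involves at most $2k\le n-2$ indices. Every permutation agrees with an even permutation on those indices, so the weights and biases are $S_n$-equivariant. ∎

**Theorem 5.4.** For $n\ge10$, a plain softplus network with at most $2n^2$ neurons computes a nonzero antisymmetric function on $\mathbb R^n$. This function is $\mathrm{Alt}_n$-invariant, and every $\mathrm{Alt}_n$-LEN for it has at least $\binom n{\lfloor n/4\rfloor}=2^{\Omega(n)}$ neurons.

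*Proof.* Four softplus neurons compute the box-plus operation of coding theory:

$$a\boxplus b=\tfrac12\big[\sigma(a+b)+\sigma(-a-b)-\sigma(a-b)-\sigma(b-a)\big]=\log\frac{\cosh\frac{a+b}2}{\cosh\frac{a-b}2}.$$

It satisfies $\tanh\frac{a\boxplus b}2=\tanh\frac a2\tanh\frac b2$. Combine the differences $x_i-x_j$, $i<j$, in a balanced binary tree. An unpaired value passes through a layer by $t=\sigma(t)-\sigma(-t)$. The size is at most $4\binom n2+2\lceil\log_2\binom n2\rceil\le2n^2$, and the output satisfies

$$\tanh\frac{F(x)}2=\prod_{i<j}\tanh\frac{x_i-x_j}2 .$$

Thus $F$ is nonzero and antisymmetric. It is not $S_n$-invariant, so Lemma 5.3 gives the lower bound. ∎

Doubling also fails for deep ReLU networks, by the folding construction of Montúfar et al. (2014). With $k+1$ folds of the plane one obtains a nonconstant function invariant under rotation by $2\pi/2^k$. In a LEN, any neuron with a nonzero input weight has at least $2^k$ translates.

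## 6 Compensation at Every Depth

### 6.1 Doubling the Model Size

To construct a LEN, it is enough to find invariant sets of pre-activations.

**Lemma 6.1.** Let $F$ be equivariant, and let $T_1,\dots,T_L$ be finite $G$-invariant sets of continuous functions. Suppose each member of $T_\ell$ lies in the span of $\mathcal N_0$ and the sets $\sigma(T_k)$ with $k<\ell$. Suppose each coordinate of $F$ lies in the span of $\mathcal N_0$ and all the $\sigma(T_k)$. Then a LEN with pre-activations $T_1,\dots,T_L$ computes $F$. It is plain if the given expansions are plain.

*Proof.* Put $z_\ell=(u)_{u\in T_\ell}$, $h_\ell=\sigma(z_\ell)$ and $z_{L+1}=F$. The action on $T_\ell$ gives a permutation representation with $z_\ell\circ\rho_g=\psi^\ell_gz_\ell$. It is continuous because $T_\ell$ is finite and each $u(\rho_gx)$ is continuous in $g$.

By assumption, $z_\ell=b_\ell+\sum_{k<\ell}W_{\ell k}h_k$ for some weights. Evaluating at $\rho_gx$ shows that the weights $(\psi_g^\ell)^{-1}W_{\ell k}\psi_g^k$ and biases $(\psi_g^\ell)^{-1}b_\ell$ satisfy the same identities. Their Haar averages do too, and these averages are equivariant. ∎

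**Theorem 6.2.** Let $\sigma$ be rigid and $G$ compact. Let $F$ be computed by a GEN with $L$ hidden layers and $m$ neurons.

1. A LEN with at most $L$ hidden layers and at most $2m$ neurons computes $F$.
2. If $\sigma$ is asymmetric, $m$ neurons suffice. If the GEN is also plain, the LEN can be plain with the same widths.
3. If $\sigma$ is reflective and $\phi$ is a permutation representation, such as the trivial one, a plain LEN with $L$ hidden layers of width at most $2(m+d)$ computes $F$.

*Proof of 1.* Rigidity says that

$$\mathcal N_{\ell+1}/\mathcal N_\ell=\bigoplus_{C\text{ of level }\ell}U_C/L_C .$$

A function of level $\ell+1$ thus has a *component* at each channel $C$ of level $\ell$. We view this component as a coset of $L_C$ in $U_C$. Call a space of network functions $H\supseteq\mathcal N_0$ *closed* if it contains, as a subset, every nonzero component of each of its elements. Closedness is preserved by intersections and by composition with $\rho_g$.

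*The given network spans a closed space.* List its neurons layer by layer. Retain a neuron only if it is outside the span of $\mathcal N_0$ and the preceding neurons. Let $H$ be the span of $\mathcal N_0$ and the retained neurons. It contains all pre-activations and all coordinates of $F$.

The retained neurons in a channel $C$ are independent modulo $L_C$. Indeed, if $\sigma(u)$ were the last neuron in a dependence, it would lie in the preceding span, because $L_C=\operatorname{span}\{1,u\}$ does.

Now expand an element of $H$ in the retained neurons. By rigidity, its terms of highest level cannot cancel. Its nonzero components are therefore the sums of these terms over each channel $C$, plus $L_C$. Hence $H$ is closed. Moreover, these components lie in the span of $L_C$ and the retained neurons in $C$. Write $m_C$ for the number of those neurons.

*The function determines an invariant closed space.* Let $H_F\subseteq H$ be the smallest closed space containing the coordinates of $F$. Their span is $G$-invariant, so $H_F$ is $G$-invariant.

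Let $\mathcal S$ be the set of channels at which some element of $H_F$ has a nonzero component. For $C\in\mathcal S$, let $V_C$ be the span of these components. Then $L_C\subseteq V_C\subseteq H_F$ and $m_C\ge1$. In particular, $\mathcal S$ is finite and its channels have level less than $L$. The group permutes $\mathcal S$ and the corresponding spaces $V_C$.

*Choice of neurons.* In each orbit of $\mathcal S$, choose a channel $C$ with the least $m_C$. Take its $m_C$ retained pre-activations and all their $G$-translates. Let $T$ be the set of all functions obtained.

For $u\in C$, the stabilizer of $C$ acts by $u\circ\rho_g=a_gu+b_g$. Its image is a compact subgroup of the affine group of $\mathbb R$, and so has order at most two. The orbit of $u$ is therefore at most twice as large as the orbit of $C$. By the choice of $C$,

$$|T|\le2\sum_{C\in\mathcal S}m_C\le2m .$$

We also have $T\subseteq H_F$, and $V_C\subseteq L_C+\operatorname{span}\sigma(T\cap C)$ for every $C\in\mathcal S$.

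*These neurons suffice.* Let $T_\ell$ consist of the members of $T$ of level $\ell-1$. We claim that $H_F\cap\mathcal N_\ell$ lies in the span of $\mathcal N_0,\sigma(T_1),\dots,\sigma(T_\ell)$. This is clear for $\ell=0$.

Let $f\in H_F$ have level $\ell+1$, and choose representatives $f_C\in V_C$ of its nonzero components. Then $f-\sum_Cf_C\in H_F\cap\mathcal N_\ell$. Each $f_C$ is a combination of $\sigma(T_{\ell+1})$ plus an element of $L_C\subseteq H_F\cap\mathcal N_\ell$. This proves the claim by induction. Applying it to the members of $T$ and the coordinates of $F$ verifies the hypotheses of Lemma 6.1.

*Proof of 2.* Reduce the network, and let $T$ be its set of pre-activations. Since $F=\phi_g^{-1}\circ F\circ\rho_g$, the functions $u\circ\rho_g$ are the pre-activations of another reduced network for $F$. By Theorem 4.4, $T$ is $G$-invariant. Arrange $T$ in layers by level. By Lemma 4.3, each pre-activation uses only earlier layers, so Lemma 6.1 applies.

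In a plain network, Lemma 4.3 shows by induction that every nonconstant pre-activation in layer $\ell$ has level exactly $\ell-1$. Reduction therefore keeps the network plain, and arranging by level moves no neuron. Neurons with zero weights restore the original widths.

*Proof of 3.* Reduce the network, and let $T$ consist of its pre-activations and their negatives. As in part 2, $T$ is $G$-invariant and gives a LEN, now with $|T|\le2m$. Choose the incoming weights of $-u$ to be the negatives of those of $u$. Averaging preserves this choice.

For $k>\ell$, put $q_{k\ell}=\sum_{j<\ell}W_{kj}h_j$. Add to layer $\ell$ the neurons $\sigma(q_{k\ell})$ for $\ell<k\le L$, together with $\sigma(\pm q_{L+1,\ell})$. Their pre-activations occur in opposite pairs, so $t=\sigma(t)-\sigma(-t)$ recovers each $q_{k\ell}$ by an equivariant linear map. Since $q_{k,\ell+1}=q_{k\ell}+W_{k\ell}h_\ell$, each enlarged layer, and the output, can be computed from the preceding layer alone. Every width is at most $|T|+2d$. ∎

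Example 5.1 shows that part 1 is optimal. For scalar output, part 3 gives total size $O(m^2)$, which matches Example 5.2. Part 2 establishes the conclusion conjectured by Shahverdi et al. (2026, Corollary 5.3) for Mish and for almost every activation.

### 6.2 Lower Bounds for Unconstrained Networks

The following statements concern arbitrary networks with a rigid activation. No weight sharing and no bound on depth or weights is assumed.

**Corollary 6.3.** Let $\sigma$ be rigid and $n\ge10$.

1. A network computing a nonzero antisymmetric function on $\mathbb R^n$ has at least $\frac12\binom n{\lfloor n/4\rfloor}$ neurons.
2. Let $2\le k\le n/4$. Suppose a network with fewer than $\frac12\binom nk$ neurons computes an $S_n$-invariant function on $\mathbb R^{n\times n}$. Then it takes equal values on graphs that the $(2k-1)$-dimensional Weisfeiler–Leman test does not distinguish.

*Proof.* Apply Theorem 6.2 with $G=\mathrm{Alt}_n$, and then Lemma 5.3. In part 1, a smaller network would compute a function that is both symmetric and antisymmetric, hence zero.

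In part 2, the weights of the resulting LEN depend only on equality patterns of indices. Its output can thus be written with pointwise operations and sums, using at most $2k$ reusable vertex indices. Such expressions do not separate $(2k-1)$-WL-equivalent graphs (Geerts & Reutter, 2022). ∎

Together with Theorem 5.4, part 1 shows that exact antisymmetry is exponentially cheaper with softplus than with GELU, SiLU, Mish or tanh.

**Corollary 6.4.** Let $\sigma$ be rigid, let $G$ be compact and connected, and suppose $\rho$ fixes no nonzero vector. Then every GEN computes an affine function. This applies, for example, to $SO(3)$ acting on point clouds.

*Proof.* A connected group acts trivially on the finite hidden layers of the LEN from Theorem 6.2. Thus $W_{\ell0}\rho_g=W_{\ell0}$ for $\ell\le L$. Averaging over $G$ gives $W_{\ell0}=0$, so all hidden neurons are constant. ∎

## 7 Conclusions

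For GELU, SiLU, Mish and almost every activation, layer-wise equivariance is essentially the only way to obtain exact equivariance. Enforcing it costs at most a factor of two, independently of the depth and the group. For GELU and SiLU this bound needs skip connections, and without them the cost is quadratic. For softplus it can be exponential. These results concern exact representation by networks with pointwise activations. They do not cover approximate equivariance, attention, normalization or multiplicative gates.

## Appendix A. Differential Fields

Let $\Omega$ be an algebraic closure of the fraction field of the complex-valued real-analytic functions on $\mathbb R^n$. The partial derivatives extend uniquely to $\Omega$. Write $dw=(\partial_1w,\dots,\partial_nw)$. Then $dw=0$ only for $w\in\mathbb C$. A bar denotes algebraic closure in $\Omega$.

Let $K\supseteq\mathbb C$ be an algebraically closed subfield of $\Omega$ that is closed under differentiation. We use the following classical result.

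**Kolchin–Ostrowski theorem** (Kolchin, 1968).

1. If elements $\theta_j$ with $d\theta_j\in K^n$ are algebraically dependent over $K$, then a nontrivial $\mathbb C$-linear combination of them lies in $K$.
2. If nonzero elements $y_j$ with $dy_j/y_j\in K^n$ are algebraically dependent over $K$, then $\prod_j y_j^{\nu_j}\in K$ for some nonzero integer vector $\nu$.

We work with two kinds of rings. Both are unique factorization domains closed under differentiation.

An *integral ring* over $K$ is $R=K[\theta_1,\dots,\theta_r]$, where the $\theta_j$ are algebraically independent and $d\theta_j\in K^n$. Its units are $K^\times$. Differentiation does not raise the degree.

An *exponential ring* over $K$ is generated by finitely many elements $e_j^{\pm1}$ with $de_j/e_j\in K^n$. Modulo $K^\times$, the $e_j$ generate a torsion-free group, since $K$ is algebraically closed. Lift a basis of this group to $y_1,\dots,y_r$. By the theorem, these are algebraically independent, so $R=K[y_1^{\pm1},\dots,y_r^{\pm1}]$ is a Laurent polynomial ring. Its units are the nonzero terms $ay^\nu$, and each $e_j$ is such a term. Each $\partial_i$ preserves $Ky^\nu$, and $d(ay^\nu)\ne0$ if $a\ne0$ and $\nu\neq0$.

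**Lemma A.1.** Let $R$ be a ring of either kind, and let $\alpha,\beta\in R^n$. Suppose $w$ and $z\ne0$ are algebraic over $\operatorname{Frac}R$ and satisfy

$$dw+w\alpha+dz/z=\beta .$$

Then there are $w'\in R$, a unit $z'$ of $R$, and an integer $N\ge1$ such that

$$dw'+w'\alpha+\tfrac1N\,dz'/z'=\beta .$$

In particular, $dz'/z'\in K^n$. We may take $w'=w$ if $w\in\operatorname{Frac}R$, and $z'=1$ if $z=1$.

*Proof.* We first show that no irreducible $\pi\in R$ divides all of its derivatives. Multiplying by a unit does not affect this property. In an integral ring, normalize $\pi$ so that a monomial of top degree has coefficient $1$. In an exponential ring, normalize its constant term to $1$.

Suppose $\partial_i\pi=q_i\pi$ for all $i$. Comparing degrees in the first case, and Newton polytopes in the second, gives $q_i\in K$. Comparing the normalized coefficient gives $q_i=0$. Hence $\pi\in\mathbb C$, a contradiction.

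Now take a finite Galois extension of $\operatorname{Frac}R$, of degree $N$, containing $w$ and $z$. Its automorphisms commute with differentiation. Averaging the equation over them gives the required equation, with $w'=\operatorname{Tr}(w)/N$ and $z'=\operatorname{Norm}(z)$ in $\operatorname{Frac}R$.

Let $\pi$ be irreducible, and choose $i$ with $\pi\nmid\partial_i\pi$. If $w'$ had a pole of order $k\ge1$ at $\pi$, then $\partial_iw'$ would have a pole of order $k+1$. All other terms have poles of order at most $k$, so this is impossible. Thus $w'\in R$. If $z'$ had a zero or pole at $\pi$, then $\partial_iz'/z'$ would have a simple pole that nothing cancels. Thus $z'$ is a unit. ∎

## Appendix B. Proof of Theorem 4.2(a)

Define

$$K_{-1}=\mathbb C,\qquad K_0=\overline{\mathbb C(x)},\qquad K_{\ell+1}=\overline{K_\ell\big(e^{P(u)}:\operatorname{level}(u)=\ell\big)} .$$

These fields are closed under differentiation, and $\mathcal N_\ell\subseteq K_\ell$. We prove by induction that

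$$\text{no function of level }\ell\text{ lies in }K_{\ell-1}. \tag{B$_\ell$}$$

The case $\ell=0$ is clear. Assume $(\mathrm B_\ell)$. Any finite set of functions of level $\ell$ lies in $\operatorname{Frac}R$, where $R=\mathbb C[x]$ if $\ell=0$, and $R$ is an exponential ring over $K_{\ell-1}$ otherwise. We can also choose $R$ so that a given element of $K_\ell$ is algebraic over $\operatorname{Frac}R$.

**Step 1: if $u$ has level $\ell$, then $e^{P(u)}\notin K_\ell$.** Otherwise, apply Lemma A.1 with $w=P(u)$, $z=e^{-w}$ and $\alpha=\beta=0$. For $\ell=0$, it gives $dw=0$. For $\ell\ge1$, it gives $w\in R$ and $dw\in K_{\ell-1}^n$, so $w$ has no term with nonzero exponent. In both cases $P(u)\in K_{\ell-1}$. This field is algebraically closed, so it contains $u$, contrary to $(\mathrm B_\ell)$.

**Step 2: related functions share a channel.** For functions of level $\ell$, write $u\sim v$ if $P(u)=qP(v)+c$ with $q\in\mathbb Q^\times$ and $c\in\mathbb R$. This is an equivalence relation. If $b=0$, then $u\sim v$ clearly puts $u$ and $v$ in one channel.

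If $b>0$, we show that $u\sim v$ forces $u=\pm v$. The projective cubic $P(U)=qP(V)+c$ is smooth at infinity. An affine singular point requires $P'(U)=P'(V)=0$. The critical values of $P$ are opposite, nonzero and purely imaginary, so the cubic is singular only if $c=0$ and $q=\pm1$.

If the cubic were smooth, $K_{\ell-1}(u,v)$ would be a function field of genus one inside the rational function field $\operatorname{Frac}R$. This contradicts Lüroth's theorem, by which every subfield of transcendence degree one is rational. Hence $P(u)=P(\pm v)$, and $u=\pm v$ because $P$ is injective on $\mathbb R$.

**Step 3: only related terms can cancel.** Suppose $\sum_jc_j\sigma(u_j)\in K_\ell$, where the $c_j$ are real and all $u_j$ have level $\ell$. Let $R'$ be the exponential ring over $K_\ell$ generated by

$$e_j=e^{P(u_j)}=a_jy^{\nu_j}.$$

By Step 1, $\nu_j\ne0$. The denominator of $\sigma(u_j)$ divides a product of binomials $e_j-\zeta$, where $\zeta\in\mathbb C^\times$ is a pole of $r_0$ or $r_1$.

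Suppose an irreducible $\pi$ divides both $e_i-\zeta$ and $e_j-\zeta'$. Its Newton polytope is not a point, and is a Minkowski summand of both segments $[0,\nu_i]$ and $[0,\nu_j]$. Hence $p\nu_i=p'\nu_j$ for some nonzero integers $p,p'$. The element

$$e_i^pe_j^{-p'}-\zeta^p(\zeta')^{-p'}$$

lies in $K_\ell$ and is divisible by $\pi$, so it is zero. Thus $pP(u_i)-p'P(u_j)$ is constant, and $u_i\sim u_j$.

Different equivalence classes therefore have coprime denominators. Since the total lies in $K_\ell$, the sum $S$ of the terms in any one class lies in $R'$.

The exponents $\nu_j$ in this class are multiples of one primitive vector $\nu$. Hence $S$ is a Laurent polynomial over $K_\ell$ in the single variable $Y=y^\nu$. As $r_0$ and $r_1$ are finite at $0$ and $\infty$, so is $S$. It is therefore constant in $Y$, and evaluation at $Y=0$ gives

$$S=\sum_jc_j\big(u_jr_1(\epsilon_j)+r_0(\epsilon_j)\big),\qquad\epsilon_j\in\{0,\infty\}.$$

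By Step 2, these $u_j$ lie in one channel $C$, so $S\in L_C$.

This proves rigidity at level $\ell$. It also proves $\mathcal N_{\ell+1}\cap K_\ell=\mathcal N_\ell$, which is $(\mathrm B_{\ell+1})$.

**Independence within a channel.** SiLU and tanh-GELU satisfy $\sigma(t)-\sigma(-t)=t$ because $s(t)+s(-t)=1$. For tanh-GELU, the equivalence classes in Step 3 are the pairs $\pm u$. No single $\sigma(u)$ lies in $L_C$, since $\sigma$ is not affine on any interval. Thus tanh-GELU is reflective.

For SiLU and Mish, a dependence within a channel would give, by analytic continuation, an affine function $\sum_jc_j\sigma(a_jt+b_j)$ with all $a_j,c_j\neq0$. Consider the poles of its terms that are nearest to the real axis. They come only from terms with maximal $|a_j|$.

For SiLU, the nearest poles of $\sigma$ are $\pm i\pi$. Two terms with maximal $|a_j|$ share their nearest poles only if their parameters $(a_j,b_j)$ agree up to sign. Such pairs are excluded, so the poles cannot cancel. Thus SiLU is reflective.

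For Mish, $r_0=0$ and $r_1(Y)=1-2/((1+Y)^2+1)$. The nearest poles are $t_0=\frac12\log2+\frac{3\pi i}4$ and its conjugate. The residue at $t_0$ is $\lambda=t_0(1-i)/2$. At most two distinct terms with maximal $|a_j|$ share their nearest poles. After an affine change of variable, they are $\sigma(t)$ and $\sigma(\log2-t)$, with residues $\lambda$ and $-\bar\lambda$ at $t_0$. Both the real and imaginary parts of $\lambda$ are nonzero, so no nontrivial real combination of these residues vanishes. Thus Mish is asymmetric. ∎

## Appendix C. Proof of Theorem 4.2(b)

Put $E(u)=e^{-u^2/2}/\sqrt{2\pi}$, so that $d\Phi(u)=E(u)\,du$. Choose one representative from each pair $\pm u$ of nonconstant network functions. Starting from $M_0=\mathbb C$ and $\Theta_0=(x_1,\dots,x_n)$, define

$$K_\ell=\overline{M_\ell(\Theta_\ell)},\qquad M_{\ell+1}=\overline{K_\ell\big(E(u):\operatorname{level}(u)=\ell\big)} .$$

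Let $\Theta_{\ell+1}$ be the family of functions $\Phi(u)$, indexed by the representatives $u$ of level $\ell$. All these fields are closed under differentiation. Also $\mathcal N_\ell\subseteq K_\ell$, and $d\theta\in M_\ell^n$ for $\theta\in\Theta_\ell$.

We prove the following statement by induction.

> $(\mathrm C_\ell)$ No nontrivial $\mathbb C$-linear combination $\theta$ of $\Theta_\ell$ satisfies $d\theta=dw+dz/z$ with $w\in M_\ell$ and $z\in M_\ell^\times$.

**Consequences of $(\mathrm C_\ell)$.** By the Kolchin–Ostrowski theorem, $\Theta_\ell$ is algebraically independent over $M_\ell$. For $\ell\ge1$, the identity $\sigma(-u)=\sigma(u)-u$ lets us write each $f\in\mathcal N_\ell$ as

$$f=f_0+\sum_uc_u\,u\,\Phi(u),\qquad f_0\in\mathcal N_{\ell-1},$$

where $u$ ranges over representatives of level $\ell-1$. Since $f_0$ and these $u$ lie in $M_\ell$, such an expression lies in $M_\ell$ only if all $c_u=0$. This gives rigidity and reflectivity at level $\ell-1$. It also shows that every function of level $\ell$ has degree exactly one in $M_\ell[\Theta_\ell]$, which is true for $\ell=0$ as well.

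It therefore suffices to prove $(\mathrm C_\ell)$ for all $\ell$. The case $\ell=0$ is clear. Assume $(\mathrm C_\ell)$.

**Step 1: if an analytic function $q\in M_\ell[\Theta_\ell]$ has $e^q\in K_\ell$, then $q\in M_\ell$.** Apply Lemma A.1 in an integral ring over $M_\ell$, with $w=q$, $z=e^{-q}$ and $\alpha=\beta=0$. After taking an $N$-th root, we obtain $dq=dz'/z'$ for some $z'\in M_\ell^\times$.

For $\theta\in\Theta_\ell$, the formal derivative $\partial/\partial\theta$ commutes with every $\partial_i$, because the derivatives of the variables lie in $M_\ell$. Hence $d(\partial q/\partial\theta)=0$, and $\partial q/\partial\theta\in\mathbb C$. Thus $q$ is an element of $M_\ell$ plus a $\mathbb C$-linear combination of $\Theta_\ell$. By $(\mathrm C_\ell)$, that combination is trivial.

**Step 2: the Gaussians have distinct exponents.** Let $u\ne\pm v$ have level $\ell$. The polynomial $u^2$ has positive degree. So does $(u-v)(u+v)$, since both factors are nonzero and their sum has degree one. By Step 1,

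$$E(u)\notin K_\ell,\qquad E(u)/E(v)\notin K_\ell .$$

In an exponential ring over $K_\ell$, Gaussians of distinct representatives are therefore terms with distinct nonzero exponents.

**Step 3: the induction step.** Suppose $(\mathrm C_{\ell+1})$ fails. Then

$$\sum_jc_jE(u_j)\,du_j=dw+dz/z,$$

where the $u_j$ are distinct representatives of level $\ell$, $c_1\ne0$, and $w,z\in M_{\ell+1}$. Choose an exponential ring $R$ over $K_\ell$ that has the $E(u_j)$ among its generators, and such that $w$ and $z$ are algebraic over $\operatorname{Frac}R$. By Lemma A.1, we may take $w\in R$ and replace $dz/z$ by an element of $K_\ell^n$.

Put $u=u_1$. Write the term of $w$ with the same exponent as $E(u)$ in the form $c_1w_1E(u)$, with $w_1\in K_\ell$. By Step 2, comparing the terms with this exponent gives

$$dw_1-w_1u\,du=du .$$

Apply Lemma A.1 once more, now in an integral ring over $M_\ell$, with $\alpha=-u\,du$, $\beta=du$ and $z=1$. It shows that this equation has a polynomial solution $w_1\in M_\ell[\Theta_\ell]$. Choose $i$ with $\partial_iu\ne0$. Then

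$$\partial_iw_1=(1+w_1u)\,\partial_iu .$$

This forces $w_1\neq0$. Since $u$ has degree one, the right side has degree at least $\deg w_1+1$. The left side has degree at most $\deg w_1$, a contradiction. ∎

## Appendix D. Proof of Theorem 4.2(c)

We use the following property of $\sigma$: for every $N$ and all distinct real numbers $t_1,\dots,t_N$,

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q\big(t_1,\dots,t_N,\sigma(t_1),\dots,\sigma(t_N)\big)\ge N. \tag{D}$$

**Property (D) is typical.** If it fails, the point $(t_i,\sigma(t_i))_i$ lies on an algebraic set $Z\subset\mathbb R^{2N}$ that is defined over $\mathbb Q$ and has dimension less than $N$. There are countably many such $Z$. The part of $Z$ on which the $t_i$ are distinct is a countable union of compact sets. For each of these compact sets, the activations that produce a point in it form a closed subset of $C(\mathbb R)$. In particular, the failure event is measurable.

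Fix $Z$ and condition on the $\xi_k$ with $k\ge N$. For $(t_i,s_i)_i\in Z$ with distinct $t_i$, the equations $\sigma(t_i)=s_i$ determine $(\xi_0,\dots,\xi_{N-1})$ by polynomial interpolation. The resulting map from this part of $Z$ to $\mathbb R^N$ is locally Lipschitz, so its image has measure zero. Thus (D) holds almost surely.

Taking $\sigma_0$ polynomial and $\varepsilon$ small shows that activations satisfying (D) are dense. The closed sets above are therefore nowhere dense, and (D) holds on a residual set.

**Property (D) implies independence.** Let $u_1,\dots,u_m$ be distinct nonconstant functions, with each $u_j$ in the span of $\mathcal N_0$ and the earlier neurons $\sigma(u_i)$. We show by induction on $m$ that

$$1,x_1,\dots,x_n,\sigma(u_1),\dots,\sigma(u_m)$$

are linearly independent on every nonempty open set $O$. The case $m=0$ is clear.

By the induction hypothesis, the closed sets $\{u_i=u_j\}$ for $i\ne j$, and $\{u_j=c\}$ for $c\in\mathbb R$, have empty interior. For any $k$, we can therefore successively choose rational points $x^1,\dots,x^k\in O$ such that the $mk$ numbers $u_j(x^a)$ are distinct.

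A linear dependence on $O$ must involve $\sigma(u_m)$. Let $p$ be the total number of coefficients in this dependence and in the expansions of the $u_j$. All the numbers $u_j(x^a)$ and $\sigma(u_j(x^a))$ lie in the field generated by these $p$ coefficients and the $(m-1)k$ numbers $\sigma(u_j(x^a))$ with $j<m$. Property (D) gives

$$mk\le p+(m-1)k,$$

which is false for $k>p$.

Every finite set of nonconstant network functions extends to a list of the above form, ordered by level. Hence all neurons $\sigma(u)$ with $u$ nonconstant are linearly independent modulo $\mathcal N_0$. Since $\mathcal N_\ell$ is spanned by $\mathcal N_0$ and neurons whose pre-activations have level less than $\ell$, the activation is rigid and asymmetric. ∎
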